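# Nearly Round-Optimal Coresets for Exact Hinge Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of communication rounds needed to minimize an $l_2$-regularized hinge, absolute or quantile loss exactly. The input is $n$ points in $\mathbb R^d$, with $L$ bits per coordinate, spread over many machines or read as a stream. For every integer $2\le r\le\log_2 n$ we give a randomized coreset algorithm that takes $O(d\log nd)^{r-1}$ rounds, with messages (or memory) of $n^{1/r}L\,\mathrm{poly}(d,\log n)$ bits. The number of rounds does not depend on the margins, the regularization, $L$ or the number of machines. The local computation is exponential in $d$.

We also show that the exponent of $d$ is optimal. Fix $\delta\in(0,1)$ with $1/\delta$ not an integer, and allow $n^\delta$ bits. Suppose $L$ is at least a suitable polynomial in $d$ and $\log n$, and at most a small power of $n$. Then, in a stream or with sufficiently many machines, support vector machines and least absolute deviations take $d^{\lfloor 1/\delta\rfloor}$ rounds, up to polylogarithmic factors.

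## 1 INTRODUCTION

Many learning methods fit a linear model to points $(x_i,y_i)$ by solving

$$\min_w f(w)\equiv\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell(x_i,y_i,w). \tag{1}$$

We consider losses for which $\ell(x_i,y_i,\cdot)$ is the maximum of two affine functions. Examples are the hinge loss $\max(0,1-y_iw^\top x_i)$ of the soft-margin support vector machine (SVM), the absolute loss $|y_i-w^\top x_i|$, and the quantile losses. We write $w_*$ for the minimizer.

Reddi, Póczos and Smola [21] proposed to solve (1) on distributed data through a sequence of coresets. Points far from the margin are merged into one linear function, and the others are summarized by a small weighted set. Their analysis is given the distance from each iterate to $w_*$, and their coresets are small when few points lie near the margin. This leaves a basic question: *if the summaries must be small on every data set, how many rounds does it take to reach $w_*$?*

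For hard-margin SVMs, summaries of about $n^{1/r}$ points need only $O(dr)$ rounds [2]. For soft margins, the earlier bounds that we know are exponential in $d$, or grow with the precision, the number of support vectors or the number of machines. Our contributions are as follows.

- We give a framework in which a coreset need not approximate $f$. It is a lower bound whose minimizer rules out a constant fraction of the possible locations of $w_*$.
- We construct such coresets. This solves (1) exactly in $O(d\log nd)^{r-1}$ rounds, with messages of $n^{1/r}L\,\mathrm{poly}(d,\log n)$ bits (Theorem 3). In particular, summaries of about $\sqrt n$ points need only $O(d\log nd)$ rounds. The algorithm is randomized and its local computation is exponential in $d$.
- We prove a matching lower bound against all randomized algorithms (Theorem 4). Fix $\delta\in(0,1)$ with $1/\delta$ not an integer. With $n^\delta$ bits, the number of rounds lies between $\Omega(d^{\lfloor1/\delta\rfloor})$ and $O((d\log n)^{\lfloor1/\delta\rfloor})$. This holds for $d^c\log n\le L\le n^{1/c}$, where $c$ depends on $\delta$, in a stream or with enough machines (Corollary 1).

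In this range, messages of $n^{0.6}$, $n^{0.4}$ and $n^{0.3}$ bits therefore cost about $d$, $d^2$ and $d^3$ rounds. The hard-margin problem costs $O(d)$ rounds in all three cases.

Section 2 reviews earlier work. Section 3 sets up the framework, and Section 4 constructs the coresets. Section 5 proves the lower bound.

## 2 RELATED WORK

**Coresets and Screening:** Merging points of known sign into a linear function is used in [21], in quantile regression [20] and in safe screening [19]. These methods benefit from favorable margins. One-pass summaries for approximate SVM training are studied in [1].

**LP-type Methods:** The closest algorithm is that of Assadi, Karpov and Zhang [2], which implements Clarkson's method [10] in $O(dr)$ rounds for linear programs and hard-margin SVMs. With soft margins, the combinatorial dimension is governed by the number of support vectors [4], which can be of order $n$. One can instead give each machine a single slack variable, but the rounds then grow with the number of machines.

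**Precision-dependent Methods:** Cutting plane and interior point methods have communication-efficient implementations [23, 13]. When they are run to an exact solution, their round bounds grow with $L$.

**Prune and Search:** Megiddo's technique [16] solves $l_1$ fitting exactly in fixed dimension [24], and Chan and Chen [8] adapted it to streaming linear programming. Its cost is exponential in $d$. For $d=1$, the prototype of our question is the Munro–Paterson trade-off for the median [18]. Lower bounds for selection and for low-dimensional linear programming appear in [14, 2].

**Tools:** Our outer loop is the halving algorithm [15], run on the cells of a canonical triangulation [9]. Braverman, Kol, Moran and Saxena [7] used such cells for distributed learning of halfspaces. We also use $l_1$ row sampling [22, 12], merge-and-reduce [6] and barycentric spanners [3]. Detecting influential rows with a uniform sample follows [11]. The lower bound combines round elimination [17] with a direct-sum argument in the style of [5].

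## 3 A GENERAL FRAMEWORK

We assume that $\lambda>0$ and all coefficients of the affine functions in (1) are multiples of $2^{-L}$ in $[-1,1]$.

**Definition 1.** *A $(T,m)$-algorithm returns $w_*$ with probability at least $2/3$, in one of two models.*

- *Distributed: the points are divided arbitrarily among machines. In each of $T$ rounds, a coordinator broadcasts at most $m$ bits and each machine answers with at most $m$ bits.*
- *Streaming: the algorithm makes $T$ passes over the points, in an arbitrary fixed order, and keeps at most $m$ bits between consecutive points. We call a pass a round.*

*In both models, computation and a shared random string are free, and points carry their indices.*

Write the $i$-th loss as an affine function plus $(h_i)_+$, where $h_i$ is affine and $(a)_+=\max(a,0)$. One round sums the affine parts. The optimality condition places $w_*$ in $\Omega=[-2^L,2^L]^d$.

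Call a function *explicit* if it is known to all parties, equals $\frac{\lambda n}2\|w\|^2$ plus a convex piecewise linear function on $\Omega$, and is infinite outside $\Omega$. A *subproblem* $(g,E)$ asks for the minimizer $w^*$ of

$$F(w)=g(w)+\sum_{i\in E}(h_i(w))_+ .$$

Here $g$ is explicit, and the holder of point $i$ can decide from public information whether $i\in E$. Problem (1), multiplied by $n$, is a subproblem.

**Definition 2.** *(Coreset) A coreset of $(g,E)$ is a subproblem $(g',O)$ with $O\subseteq E$ whose objective is at most $F$ everywhere.*

The points of $O$ are not sent. They are handled by recursion. Until Theorem 3 we assume *general position*: no point of $\mathbb R^d$ is a zero of more than $d$ of the $h_i$.

Fix $2\le r\le\log_2n$ and a large absolute constant $C_0$. Put

$$\rho=\lceil n^{1/r}\rceil,\qquad \Lambda=\lceil C_0d^2\log^2(2nd)\rceil,\qquad m_0=400\,d\Lambda\rho .$$

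For a subproblem with $|E|>m_0$, put $t=\lfloor|E|/m_0\rfloor$. We write *whp* for "except with probability $e^{-\Lambda/300}$", and call a family *small* if its size is at most $\Lambda\exp(O(d^2\log 2nd))$. We repeatedly use the fact that $M$ affine functions on $\mathbb R^D$ have at most $(2M+1)^D$ sign patterns.

**Lemma 1.** *Sample each index $i$ independently with probability $p_i$. Let $a_i\ge0$, and suppose that for each $i$ either $p_i=1$ or $a_i\le bp_i$. Let $a=\sum_ia_i$, and let $\hat a$ be the sum of $a_i/p_i$ over the sample. Then whp*

$$|\hat a-a|\le a/100+\Lambda b,$$

*simultaneously for any small family of such sums fixed in advance.*

*Proof.* The variance is at most $ab$, and each summand deviates from its mean by at most $b$. Bernstein's inequality bounds each failure probability by $2e^{-\Lambda/201}$. Take a union bound. □

A *uniform sample* takes each index with probability $\pi=\min(1,\Lambda/t)$. Whp it has $O(\Lambda m_0)$ elements, so it can be collected. For a set $R$, let $\hat n(R)$ be the number of its sampled elements divided by $\pi$. For any small family of sets, Lemma 1 gives whp

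$$\big|\hat n(R)-|R|\big|\le|R|/100+t. \tag{2}$$

For $\Delta\subseteq\Omega$, let $X_\Delta$ be the set of $i\in E$ such that $h_i$ has a zero in $\Delta$.

**Lemma 2.** *A uniform sample of $E$ determines a partition $\mathcal D$ of $\Omega$ into relatively open simplices, called cells, with $\log|\mathcal D|=O(d\log2nd)$. Whp, $|X_\Delta|\le3dt$ for every cell.*

*Proof.* Cut $\Omega$ by the sampled hyperplanes $h_i=0$ and take the bottom-vertex triangulation [9]. Each $d$-simplex is the convex hull of the lexicographically least vertices of the faces in a complete flag.

A flag is determined by a sequence of $d$ hyperplanes, possibly including facets of $\Omega$, and a choice of side for each. So there are at most $(2n+4d)^d$ flags. Let $\mathcal D$ consist of the relative interiors of all faces of these simplices.

Say that $h_i$ *cuts* $\Delta$ if it has a zero in $\Delta$ without vanishing identically there. No sampled function cuts a cell. The simplices spanned by vertices of the arrangement of all the $h_i$ and the facets of $\Omega$ form a small family. By (2), each cell is therefore cut by at most $2t$ functions. By general position, at most $d$ others vanish on it. □

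**Algorithm 1** Generic Elimination Algorithm, SOLVE$(g,E)$

1. If $|E|\le m_0$, collect $E$ and return the minimizer.
2. Build the cells $\mathcal D$.
3. While $\mathcal D$ is not empty:
   - build a coreset $(g',O)$ and set $w=\text{SOLVE}(g',O)$;
   - evaluate $F(w)$, and delete from $\mathcal D$ the cells that fail a test based on $w$.
4. Return the best $w$ found.

**Theorem 1.** *Suppose that each iteration uses $O(1)$ rounds outside its recursive call. Suppose also that, outside $O(1)$ events that each fail to occur whp, the following hold:*

1. *$|O|\le|E|/\rho$.*
2. *If $w$ minimizes the coreset and $w\ne w^*$, the cell containing $w^*$ is not deleted.*
3. *At least a tenth of the remaining cells are deleted.*

*Then Algorithm 1 solves (1) in $O(d\log2nd)^{r-1}$ rounds, with probability at least $0.99$.*

*Proof.* By condition 1, a call at depth $r-1$ has $|E|\le\rho\le m_0$ and ends at line 1. By condition 3 and Lemma 2, each call has $O(d\log2nd)$ iterations. This gives the round bound.

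There are $\exp(O(\log^22nd))$ iterations in all, so for large $C_0$ all the required events hold together with probability $0.99$. Suppose inductively that the recursive calls are correct. The cell containing $w^*$ is eventually deleted, and by condition 2 that iteration has $w=w^*$. □

## 4 CORESET ALGORITHM

We now describe one iteration, for a subproblem $(g,E)$ and the current family $\mathcal D$. We guess the side of each hyperplane by a majority vote of the cells. We then correct the resulting linear function well enough to account for a typical *pair* of cells. At the minimizer of the coreset, the true cell must account for more loss than the whole correction, whereas many other cells account for noticeably less.

**Step 1: The linear function.** Let $O_0$ contain the indices that belong to $X_\Delta$ for more than a tenth of the cells, and let $E'=E\setminus O_0$. For $i\in E'$, set $\sigma_i=1$ if $h_i$ is positive on more cells than it is negative on, and $\sigma_i=0$ otherwise.

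Put $u_i=(1-2\sigma_i)h_i$, so that $u_i>0$ exactly where the guess is wrong. Since $(h_i)_+=\sigma_ih_i+(u_i)_+$,

$$F=G+\sum_{i\in E'}(u_i)_+,\qquad G=g+\sum_{i\in O_0}(h_i)_++\sum_{i\in E'}\sigma_ih_i .$$

For a cell $\Delta$, define

$$W_\Delta=\{i\in E':u_i>0\text{ on }\Delta\},\qquad Y_\Delta=W_\Delta\cup(X_\Delta\cap E').$$

If $i\in E'$ lies in $X_\Delta$ for a fraction $x\le0.1$ of the cells, it lies in $W_\Delta$ for at most a fraction $(1-x)/2$. Hence

$$\text{each }i\in E'\text{ lies in }Y_\Delta\text{ for at most }55\%\text{ of the cells.} \tag{3}$$

**Step 2: Points kept exactly.** Draw $\Lambda$ independent uniform pairs $(\Delta_k,\Delta'_k)$ from $\mathcal D\times\mathcal D$, and let $U_k=W_{\Delta_k}\cup W_{\Delta'_k}$. Then collect a fresh uniform sample $S$ of $E'$, which defines $\hat n$. For $i\in U_k$ and $z\in\mathbb R^d$, put

$$D_k(i,z)=\{j\in U_k:(d+1)|u_j(z)|\ge|u_i(z)|\}.$$

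Call $i$ *exposed* in $U_k$ if $\hat n(D_k(i,z))<14t$ for some $z$. Let $O_1\subseteq E'$ be the union of

- the sets $X_\Delta\cap E'$ for all drawn cells;
- the exposed indices of every $U_k$;
- a sample $S'$ of $E'$ at rate $1/(4\rho)$, defined by the shared random string and not collected.

**Step 3: Points summarized.** We use the following result [22, 12]. For vectors $a_i\in\mathbb R^D$ and $\epsilon\in(0,1)$, there are nonnegative weights, at most $\mathrm{poly}(D/\epsilon)$ of them nonzero, that preserve $\sum_i|a_i^\top z|$ within a factor $1\pm\epsilon$ for all $z$.

Such weights can be found in one round. In the distributed model the coordinator reduces the union of the local summaries, and in a stream we use merge-and-reduce [6].

Take $\epsilon=1/(1000(d+1))$ and $R_k=\sum_{i\in U_k\setminus O_1}|u_i|$. After rescaling, we obtain weighted sums $\tilde R_k$ of $\mathrm{poly}(d,\log n)$ of these terms with $(1-\epsilon)R_k\le\tilde R_k\le R_k$. Define the convex functions

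$$B_k=\frac12\Big(\tilde R_k+\sum_{i\in U_k\setminus O_1}u_i\Big),\qquad \tilde V=\sum_{i\in O_1}(u_i)_++\max(0,B_1,\dots,B_\Lambda).$$

Since $(u)_+=(|u|+u)/2$,

$$0\le\sum_{i\in U_k\setminus O_1}(u_i)_+-B_k\le\frac\epsilon2R_k. \tag{4}$$

Thus $G+\tilde V\le F$. The function $G+\tilde V$ is the objective of our coreset, which is

$$O=O_0\cup O_1,\qquad g'=g+\sum_{i\in E'\setminus O_1}\sigma_ih_i+\max(0,B_1,\dots,B_\Lambda).$$

**Step 4: The test.** Given $w$, compute $\gamma=\tilde V(w)\ge0$. Collect a sample $S''$ of $E'$ with probabilities

$$p_i=\min\big(1,\;100\Lambda\,(u_i(w))_+/\gamma\big).$$

If $\gamma=0$, take exactly the indices with $u_i(w)>0$. For each cell, put

$$\hat P_\Delta=\sum_{i\in S''\cap Y_\Delta}\frac{u_i(w)}{p_i},\qquad \hat N_\Delta=\int_0^\infty\Big(\hat n\{i\in W_\Delta:-u_i(w)>x\}-t\Big)_+dx .$$

Keep $\Delta$ if and only if $\hat P_\Delta>0.98\gamma$ and $\hat N_\Delta\le2\hat P_\Delta$.

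**Theorem 2.** *Steps 1–4 satisfy the conditions of Theorem 1. Moreover, whp $|S''|=O(\rho\Lambda)$.*

*Proof.* The steps use $O(1)$ rounds. The sets $D_k(i,z)$ and $\{i\in W_\Delta:-u_i(z)>x\}$, over all their parameters, form a small family that is fixed before $S$ is drawn. We assume that (2) holds for all of them.

*Size of $O$.* By (2),

$$\begin{aligned}i\text{ exposed}&\ \Rightarrow\ |D_k(i,z)|<16t\ \text{ for some }z,\\ i\text{ not exposed}&\ \Rightarrow\ |D_k(i,z)|\ge12t\ \text{ for all }z.\end{aligned} \tag{5}$$

View the $u_j$, $j\in U_k$, as vectors in $\mathbb R^{d+1}$, and choose among them a basis of maximum volume for their span. By Cramer's rule, each vector is a combination of this basis with coefficients in $[-1,1]$. So for all $i$ and $z$, the basis meets $D_k(i,z)$.

Remove the basis and repeat, $16t$ times in all. An index $i$ that remains has $|D_k(i,z)|\ge16t$ for all $z$. Hence at most $16(d+1)t$ indices of $U_k$ are exposed.

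Lemma 2 gives $|O_0|\le30dt$, and Lemma 1 gives $|S'|\le|E|/(2\rho)$ whp. Therefore

$$|O|\le30dt+6d\Lambda t+32d\Lambda t+|E|/(2\rho)\le|E|/\rho .$$

*Size of $S''$.* Apply Lemma 1 to $S'$ and the small family of sets $R=\{i\in E':u_i(z)>x\}$. Whp each satisfies $|R|\le5\rho(|R\cap S'|+\Lambda)$.

If $\gamma>0$, put $x_0=\gamma/(100\Lambda)$. Since $\sum_{i\in S'}(u_i(w))_+\le\gamma$,

$$\sum_ip_i=\frac1{x_0}\int_0^{x_0}\big|\{i:u_i(w)>x\}\big|\,dx\le5\rho\Big(\frac\gamma{x_0}+\Lambda\Big)=505\rho\Lambda .$$

If $\gamma=0$, the set $\{i:u_i(w)>0\}$ misses $S'$ and has at most $5\rho\Lambda$ elements. In both cases $|S''|=O(\rho\Lambda)$ whp.

*Accuracy of the test.* Define

$$P_\Delta(z)=\sum_{i\in Y_\Delta}(u_i(z))_+,\qquad N_\Delta(z)=\sum_{i\in W_\Delta}(-u_i(z))_+ .$$

Let $N^\circ_\Delta(z)$ be the second sum without its $3t$ largest terms. Let $P_{\Delta\Delta'}(z)$ be the first sum taken over $Y_\Delta\cup Y_{\Delta'}$. We omit the argument when $z=w$.

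If $c(x)=|\{i\in W_\Delta:-u_i(w)>x\}|$, then $N_\Delta=\int_0^\infty c$ and $N_\Delta^\circ=\int_0^\infty(c-3t)_+$. By (2), and by Lemma 1 for $S''$, whp every cell satisfies

$$0.99N^\circ_\Delta\le\hat N_\Delta\le1.01N_\Delta,\qquad|\hat P_\Delta-P_\Delta|\le(P_\Delta+\gamma)/100. \tag{6}$$

*The true cell survives.* Let $\Delta$ contain $w^*$. By the optimality condition, there are $\beta_i\in[0,1]$ such that $w^*$ minimizes $G+\sum_{i\in E'}\beta_iu_i$, with value $F(w^*)$. They satisfy $\beta_i=1$ on $W_\Delta$ and $\beta_i=0$ outside $Y_\Delta$.

Suppose that $w\neq w^*$ minimizes $G+\tilde V$. Strong convexity of $G$ gives

$$G(w)+\sum_i\beta_iu_i(w)>F(w^*)\ge G(w^*)+\tilde V(w^*)\ge G(w)+\gamma .$$

Hence $P_\Delta-N_\Delta>\gamma$. By (6), $\hat P_\Delta>0.98P_\Delta>0.98\gamma$ and $\hat N_\Delta\le1.01P_\Delta\le2\hat P_\Delta$. This proves condition 2.

For condition 3 we need the following lemma.

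**Lemma 3.** *Whp, at least $99\%$ of the pairs $(\Delta,\Delta')\in\mathcal D\times\mathcal D$ satisfy*

$$0.999P_{\Delta\Delta'}-0.001(N^\circ_\Delta+N^\circ_{\Delta'})\le\gamma. \tag{7}$$

*Proof.* First consider a drawn pair $(\Delta,\Delta')=(\Delta_k,\Delta_k')$. We claim that

$$R_k(w)\le2(d+1)\big(P_{\Delta\Delta'}+N^\circ_\Delta+N^\circ_{\Delta'}\big). \tag{8}$$

This is trivial if $U_k\subseteq O_1$. Otherwise $|U_k|\ge12t$ by (5). Let $a_1\ge a_2\ge\cdots$ be the values $|u_j(w)|$, $j\in U_k$. By (5), every index that is not exposed has $|u_i(w)|\le(d+1)a_{12t}$. Therefore

$$R_k(w)\le(d+1)\sum_j\min(a_j,a_{12t})\le2(d+1)\sum_{j>6t}a_j .$$

Delete from $U_k$ the at most $6t$ indices omitted from $N^\circ_\Delta$ and $N^\circ_{\Delta'}$. The remaining values sum to at most $P_{\Delta\Delta'}+N^\circ_\Delta+N^\circ_{\Delta'}$, and to at least $\sum_{j>6t}a_j$. This proves (8).

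Since $Y_\Delta\cup Y_{\Delta'}\subseteq O_1\cup U_k$, inequality (4) gives $\gamma\ge P_{\Delta\Delta'}-\frac\epsilon2R_k(w)$. With (8), this proves (7) for every drawn pair.

For $(z,c)\in\mathbb R^{d+1}$, consider the set of pairs that violate (7) when $(w,\gamma)$ is replaced by $(z,c)$. Once the signs of all $u_i(z)$ and $u_i(z)-u_j(z)$ are fixed, each of these $|\mathcal D|^2$ inequalities is affine in $(z,c)$. So there are at most

$$n^{O(d)}\big(2|\mathcal D|^2+1\big)^{d+1}=\exp(O(d^2\log2nd))$$

such sets, and they are fixed before the pairs are drawn. Whp the $\Lambda$ draws hit every one of them that contains more than $1\%$ of the pairs. The set belonging to $(w,\gamma)$ is not hit. □

*Many cells are deleted.* By (6), a surviving cell has $P_\Delta>0.96\gamma$. It then also has $\hat P_\Delta\le1.03P_\Delta$, and hence $N^\circ_\Delta\le3P_\Delta$.

Call a pair *good* if both its cells survive and (7) holds. For a good pair, $0.993P_{\Delta\Delta'}\le\gamma$. This forces $\gamma>0$ and $P_{\Delta\Delta'}\le1.01\gamma$, and so

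$$\sum_{i\in Y_\Delta\cap Y_{\Delta'}}(u_i(w))_+=P_\Delta+P_{\Delta'}-P_{\Delta\Delta'}\ge0.91\gamma. \tag{9}$$

Suppose that more than $90\%$ of the cells survive. Then at least $80\%$ of the pairs are good, so some $\Delta$ forms a good pair with at least $80\%$ of the cells $\Delta'$. The average of the left side of (9) over all $\Delta'$ is then at least $0.72\gamma$. By (3), this average is at most $0.55P_\Delta\le0.56\gamma$, a contradiction. This proves condition 3. □

It remains to remove general position and to count bits.

**Theorem 3.** *For every integer $2\le r\le\log_2n$, problem (1) has a $(T,m)$-algorithm in each of the two models, with*

$$T=O(d\log2nd)^{r-1},\qquad m=n^{1/r}L\,\mathrm{poly}(d,\log n).$$

*The constants and the polynomial are absolute. The number of machines is arbitrary.*

*Proof.* The minimizer of $\frac{\lambda n}2\|w\|^2$ plus a convex piecewise linear function on $\Omega$ also minimizes the quadratic plus one affine piece on an affine subspace. That subspace is defined by at most $d$ equations, each a facet of $\Omega$ or an equality of two pieces. If the coefficients lie on a common dyadic grid and have $b$ bits, Cramer's rule shows that the minimizer has rational coordinates of $O(d(b+\log d))$ bits. In particular, the coordinates of $w_*$ have denominators at most $H_0=2^{O(d(L+\log2nd))}$.

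Add $\zeta\omega_i$ to each $h_i$, where the $\omega_i$ are independent and uniform in $\{1,\dots,100n^{d+1}\}$. The gradients of any $d+1$ functions are linearly dependent, so a common zero imposes a nontrivial linear equation on their $\omega_i$. General position therefore holds with probability $0.99$.

The objective changes uniformly by at most $100\zeta n^{d+2}$. By strong convexity, a power of two $\zeta$ with $\log(1/\zeta)=O(d(L+\log2nd))$ moves the minimizer by less than $1/(2H_0^2)$. Rounding each coordinate to the nearest fraction with denominator at most $H_0$ then recovers $w_*$.

Apply Theorems 1 and 2 to the perturbed problem, and abort if any size or iteration bound fails. The weights in Step 3 can be rounded to a dyadic grid of spacing $\epsilon/\mathrm{poly}(n)$ within the stated error. The coefficients of each explicit function are sums of data coefficients times such weights, and they do not involve earlier iterates. All numbers therefore have $L\,\mathrm{poly}(d,\log n)$ bits.

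Each active call stores its initial sample, its current summaries and drawn pairs, and $(w,\gamma,S,S'')$ for each earlier iteration. These determine the surviving cells, the guesses $\sigma_i$ and membership in $O$. They consist of $\rho\,\mathrm{poly}(d,\log n)$ numbers, and at most $r$ calls are active. The same bound covers every message. □

## 5 OPTIMALITY OF THE EXPONENT

We now show that each level of the recursion must cost a factor of order $d$. Notation in this section is independent of Section 4.

**Theorem 4.** *Let $d,k\ge1$ and $m\ge8$ be integers, and put*

$$s=\binom{d+k}{k},\qquad J=1000s^6m,\qquad n=4sJ^k .$$

*There is $L=O(s^2(\log n+d\log(d+k)))$ with the following property. Every $(T,m)$-algorithm for the absolute loss on at most $n$ points in dimension $d$, in a stream or on $s$ machines, has $T\ge s-1$. The same holds for SVMs on at most $6n$ points in dimension $d+1$. The hard instances use $\lambda=3/32$ and $\lambda=1/64$ respectively.*

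We define a game in which information advances by one machine per round, and then encode it as an instance of (1).

**The tree.** The root has type $(d,k)$. A node of type $(d',k')$ with $d',k'\ge1$ has a left child of type $(d'-1,k')$ and a right child of type $(d',k'-1)$. Other nodes are leaves.

There are $s$ leaves, numbered from left to right, and leaf $p$ is machine $p$. Internal node $p$ is the lowest common ancestor of leaves $p$ and $p+1$. The path from the root to leaf $p$ has at most $k$ right turns, at nodes of increasing number. For $p>1$ the last one is at node $p-1$, and at most $d-1$ left turns precede it.

Let $\tau_\nu$ be the depth of node $\nu$, with the root at depth 1, and put $v_\nu=(1,\tau_\nu,\dots,\tau_\nu^{d-1})$. Let $e_p\in\mathbb Z^d$ be the coefficient vector of $\prod(x-\tau_\nu)$, where the product runs over the left turns of $p$ that precede its last right turn. An empty product is 1.

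Then $e_p^\top v_\nu=0$ at those left turns. At a right turn $\nu$ of $p$, the number $e_p^\top v_\nu$ is a nonzero integer, whose sign we call $\sigma_{p\nu}$.

Put $H=sJ(d+k)^d$, so that $\sum_\nu(J+1)|e_p^\top v_\nu|\le H$. Let $Q$ be the least power of two that is at least $100H^2$. Give the internal nodes the scales $\epsilon_\nu=Q^s,Q^{s-1},\dots,Q^2$ in preorder, and put $\epsilon_0=Q^{s+1}$.

**The game.** An instance for a node consists of inputs for the machines below it, a vector $\bar w$, and an answer in $[J]$. At a leaf, the input is a uniform *label* in $[J]$, the answer is that label, and $\bar w=0$.

At an internal node $\nu$, draw independent instances for its left and right children $A$ and $B$. Let $a_\nu$ be the answer of $A$, draw $\xi_\nu$ uniformly from $[0,1/2]$, and put

$$Z=\bar w_A+\epsilon_\nu(a_\nu+\xi_\nu)v_\nu,\qquad\bar w=Z+\bar w_B .$$

The answer is that of $B$. Machines in $A$ keep their inputs. A machine $p$ in $B$, with input $I_p$ in the instance for $B$, receives a table of $J$ entries:

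- Entry $a_\nu$ is $(\lfloor e_p^\top Z\rfloor,I_p)$.
- Every other entry $j$ is drawn independently from the law $\mu_{pj}$ of $(\lfloor\epsilon_\nu(j+\xi)e_p^\top v_\nu\rfloor,I_p')$. Here $\xi$ and $I'_p$ are independent copies of $\xi_\nu$ and $I_p$.

We call the first component of an entry its *offset*. We have $|e_p^\top\bar w_A|\le H\epsilon_\nu/Q$, while $\xi_\nu$ spreads $e_p^\top Z$ uniformly over an interval of length at least $\epsilon_\nu/2$. Hence

$$\text{given the instance for }A,\text{ entry }a_\nu\text{ is within total variation }1/J\text{ of }\mu_{pa_\nu}. \tag{10}$$

In a *protocol*, the machines write on a common board, from right to left in each round. The message lengths are fixed in advance and total at most $C=s^2m$ bits. Shared and private randomness are allowed. The output is a list of at most $J_0=J/(10s)$ values, determined by the board and the shared randomness.

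**Lemma 4.** *If node $\nu$ has $s_\nu$ leaves, a protocol with $s_\nu-1$ rounds lists its answer with probability at most $(2s_\nu-1)/(8s)$.*

*Proof.* At a leaf the probability is at most $J_0/J$. For an internal node, we may assume that the protocol is deterministic. Let $\Pi$ be the board just after the machines of $B$ have spoken in round $s_A$. The event that $\Pi$ has a given value is the intersection of a condition on the inputs of $A$ with conditions $\mathcal R_p(\Pi)$ on the individual tables.

Consider the *null* experiment $\mathbb P_0$, in which every entry $j$ of every table $p$ is drawn independently from $\mu_{pj}$. Define:

- $q_p$, the null probability of $\mathcal R_p(\Pi)$;
- $\varphi_{pj}(y)$, the probability of $\mathcal R_p(\Pi)$ when entry $j$ is set to $y$, divided by $q_p$;
- $\chi_{pj}=\mathbb E_{y\sim\mu_{pj}}(1-\varphi_{pj}(y))_+$, the total variation by which conditioning on $\mathcal R_p(\Pi)$ changes entry $j$.

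Relative entropy is superadditive with respect to a product measure. With Pinsker's inequality, this gives $\sum_j\chi_{pj}^2\le\frac12\ln(1/q_p)$. Also $\prod_pq_p\ge\mathbb P_0(\Pi)$.

Let $\mathcal L(\Pi)$ list the $J_0$ indices with the largest $\chi_j=\sum_p\chi_{pj}$. By Cauchy–Schwarz, every $j\notin\mathcal L(\Pi)$ satisfies

$$\chi_j\le\sqrt{s\ln(1/\mathbb P_0(\Pi))/(2J_0)} .$$

The entropy of $\Pi$ is at most $C$ bits, so the null expectation of this bound is at most $\sqrt{sC/J_0}=1/(10s)$.

In the null experiment, the machines of $A$ can produce $\Pi$ in $s_A-1$ rounds, drawing the tables from shared randomness. By induction, $\mathbb P_0(a_\nu\in\mathcal L(\Pi))\le(2s_A-1)/(8s)$.

Now fix the instance for $A$ and the true entries $y_p$. On the null support, the real and null conditional probabilities of $\Pi$ have ratio $\prod_p\varphi_{pa_\nu}(y_p)$. The total variation between these two conditional laws is therefore at most

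$$\mathbb E_0\min\Big(1,\sum_p(1-\varphi_{pa_\nu}(y_p))_+\Big).$$

Bound the minimum by 1 when $a_\nu\in\mathcal L(\Pi)$, and by the sum otherwise. The sum involves only the marginal law of each $y_p$, so (10) applies. The average total variation is at most

$$\frac{2s_A-1}{8s}+\frac1{10s}+\frac sJ\le\frac{2s_A}{8s}. \tag{11}$$

Finally, we build a protocol for $B$. Using shared randomness, draw the instance for $A$, then $\xi_\nu$, and then $\Pi$ from its null law given that instance. Each machine forms its true entry from its own input. It privately draws the other entries conditionally on $\mathcal R_p(\Pi)$, or arbitrarily if that is impossible.

This is the same conditional law that those entries have in the real experiment, so the simulation errs by at most (11). The machines continue the original protocol, computing the messages of $A$ themselves. They speak in $s_B-1$ further rounds. By induction, the success probability of the original protocol is at most $(2s_A+2s_B-1)/(8s)$. □

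*Proof of Theorem 4.* Draw an instance for the root. Its vector is $\bar w=\sum_\nu\epsilon_\nu(a_\nu+\xi_\nu)v_\nu$.

A *record* of machine $p$ is a choice of one entry in each of its nested tables. It has an index $j_\nu$ at each right turn $\nu$, a label $b$, and a *location* $o$, the sum of its offsets. The *true* record has $j_\nu=a_\nu$ throughout. Its label is $a_p$ if $p<s$, and the answer of the game if $p=s$.

*Locations.* Suppose two records first differ at $\nu$, with $j_\nu<j'_\nu$. The terms $\epsilon_\nu(j+\xi)e_p^\top v_\nu$ in their offsets at $\nu$ differ by at least $\epsilon_\nu/2$, in the direction $\sigma_{p\nu}$. The rest of that offset and all deeper offsets contribute at most $(k+1)(H\epsilon_\nu/Q+1)\le\epsilon_\nu/12$ to each location. Thus

$$\sigma_{p\nu}(o'-o)\ge\epsilon_\nu/3\ge\epsilon_{p-1}/3 .$$

Give each record the interval of radius $\epsilon_{p-1}/8$ around its location. These intervals are at least $\epsilon_{p-1}/12$ apart.

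Up to rounding, the true location is $e_p^\top\bar w$ without the terms of the left turns of $p$ and of their right subtrees. Left turns above node $p-1$ contribute zero. All the other omitted nodes have scale at most $\epsilon_{p-1}/Q$. Hence the true location satisfies

$$|o-e_p^\top\bar w|\le H\epsilon_{p-1}/Q+k. \tag{12}$$

*Slopes.* Put $\alpha=Q^{-s}$ and $\eta_p=Q^{-(s+1)p}$ for $0\le p\le s$, so that $\eta_p/\alpha=\eta_{p-1}/Q$. For an internal node $\nu$, put $z_\nu=\sum_q\sigma_{q\nu}e_q$, summed over the leaves of its right subtree. Put $z_s=0$. Give a record of machine $p$ the two slopes

$$\theta^\pm=\sum_{\text{right turns }\nu}\eta_\nu\sigma_{p\nu}j_\nu\ \mp\ b\,\eta_p/\alpha .$$

They lie in $[-1/2,1/2]$. If two records first differ at $\nu$ as above, their slopes differ by at least $\eta_\nu/2$ in the direction $\sigma_{p\nu}$. So the slopes increase with the location.

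Let $\phi_p^\pm$ be a convex piecewise linear function with slope $\theta^\pm$ on the interval of each record. Between adjacent intervals it has the average of their slopes, and at the two ends it has slopes $-1$ and $1$. Each jump in slope is at least $\eta_s$. We may take $\phi_p^\pm(x)=\sum_jc_j|x-b_j|$, with two terms per record and $0<c_j<1$. Define

$$\Phi(w)=\sum_{p=1}^s\Big[\phi_p^+\big((e_p+\alpha z_p)^\top w\big)+\phi_p^-\big((e_p-\alpha z_p)^\top w\big)\Big].$$

This is a sum of $n_1\le n$ absolute values, and each machine can form its own terms.

*The minimizer.* We have $\alpha|z_p^\top\bar w|\le sH$. Together with (12), this places both arguments $(e_p\pm\alpha z_p)^\top\bar w$ in the interior of the true interval. Therefore

$$\nabla\Phi(\bar w)=2\sum_p\ \sum_{\text{right turns }\nu}\eta_\nu\sigma_{p\nu}a_\nu e_p-2\sum_{\nu<s}\eta_\nu a_\nu z_\nu=0 .$$

Consequently $\Phi(w)-\Phi(\bar w)$ is the sum of the nonnegative gaps between each $\phi_p^\pm$ and its tangent on the true interval. If $\Phi(w)\le\Phi(\bar w)+\eta_s$, then $e_s^\top w$ lies within distance 1 of the true interval of machine $s$. That machine can then identify its true record and read the answer.

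*The data.* Let $\kappa$ be the largest power of two that is at most $\eta_s/(ndQ^{2s+3})$. Replace each term $c|e^\top w-b|$ by the point $(x,y)=(ce/Q,\ \kappa cb/Q)$. Then $\|x\|_\infty\le1$, $|y|\le1/2$, and all numbers are dyadic with $O(s^2\log Q+\log n)$ bits. The objective is

$$f(w)=\frac\lambda2\|w\|^2+\frac\kappa{n_1Q}\Phi(w/\kappa).$$

Since $f(w_*)\le f(\kappa\bar w)$ and $\|\bar w\|_\infty\le HQ^s$, we get $\Phi(w_*/\kappa)\le\Phi(\bar w)+\eta_s$.

Suppose a $(T,m)$-algorithm has $T\le s-2$. Simulate it on the board. In the streaming case, order the points from machine $s$ down to machine 1, and let each machine write the memory state. In one further round, machine $s$ writes the answer. This uses at most $s(s-2)m+\lceil\log_2J\rceil\le C$ bits and succeeds with probability $2/3$. Lemma 4 allows less than $1/4$, a contradiction.

*SVMs.* Replace each $(x,y)$ by six points with label $+1$: the points $(\frac{1-y}2,x)$ and $(\frac{1+y}2,-x)$, and two copies each of $(\pm\frac12,0)$. At the classifier $(2\omega,w)$, their total hinge loss is at least

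$$(1-\omega)+|y\omega-x^\top w|+2(1+\omega)+2(1-\omega)_+\ \ge\ 4+|y-x^\top w|+\tfrac12|\omega-1| .$$

Equality holds at $\omega=1$. The new coordinate adds $2\lambda\omega^2\ge2\lambda-4\lambda|\omega-1|$ to the regularizer. For $\lambda=1/64$ we have $4\lambda<1/12$, so the optimum has $\omega=1$. Its remaining coordinates solve the absolute loss instance with parameter $6\lambda=3/32$. □

**Corollary 1.** *Fix $\delta\in(0,1)$ with $1/\delta$ not an integer, and let $k=\lfloor1/\delta\rfloor$. There is $c=c(\delta)$ such that the following holds whenever $d\ge2$ and $d^c\log n\le L\le n^{1/c}$. Consider SVMs or the absolute loss on at most $n$ points, in a stream or on at least $\binom{d+k}k$ machines. The least $T$ for which a $(T,\lfloor n^\delta\rfloor)$-algorithm exists satisfies*

$$\Omega_\delta(d^k)\le T\le O_\delta\big((d\log n)^k\big).$$

*Proof.* We have $1/(k+1)<\delta<1/k$. For large $c$, Theorem 3 with $r=k+1$ uses at most $n^\delta$ bits, which gives the upper bound.

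For the lower bound, apply Theorem 4 with $m=\lfloor n^\delta\rfloor$, in dimension $d$ for the absolute loss and $d-1$ for SVMs. Here $s=\Theta_\delta(d^k)$. For large $c$ we have $24s(1000s^6n^\delta)^k\le n$, and the required precision is at most $L$. □

## 6 CONCLUSION

Coresets made of a linear function and few points can minimize hinge-type losses exactly, with no assumption on the margins. With messages of $n^\delta$ bits they take polynomially many rounds in $d$ and $\log n$. For sufficiently long inputs and non-integer $1/\delta$, the degree $\lfloor1/\delta\rfloor$ in $d$ is optimal among all algorithms.

Several questions remain. Our algorithm enumerates exponentially many cells, and we do not know whether its round bound is attainable in polynomial time. The logarithmic factors and the transitions at integer $1/\delta$ are not determined. The lower bound needs long inputs, and it does not apply to moderate accuracy. Neither result covers the logistic loss.
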